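# Policy Optimization with a Logarithmic Footprint

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization changes its policy gradually, yet its analysis with general function approximations treats the visited distributions as arbitrary and pays for their shift through the eluder dimension. We ask how much shift a no-regret learner has to create. The *footprint* of a run is the least $\mathsf C$ such that the trajectory laws of all $K$ executed policies are at most $\mathsf C$ times a single distribution. For the usual exponential-weights update, the product of regret and footprint can be $\Omega(K)$ at every stepsize. We give an update that keeps the $\sqrt T$ policy improvement guarantee and has a footprint of order $H^2\log|\mathcal A|\log K$, up to a confidence term. This holds in every MDP, against adaptive adversarial rewards, and with any policy evaluation rule. Dependence on each of $H$, $\log|\mathcal A|$, and $\log K$ is necessary. As a consequence, an estimator that is accurate on past episodes is accurate on the next one, on average over the run, with no structural condition on the MDP or the model class.

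## 1 Introduction

Policy optimization is valued for moving steadily and for tolerating rewards that change between episodes. The paper *Optimistic Policy Optimization with General Function Approximations*, cited below as [OPO], combines the exponential-weights update (Even-Dar et al., 2009; Cai et al., 2020) with value-targeted regression (Ayoub et al., 2020) and proves a $\sqrt T$-regret under adversarial rewards. Regression controls the model error only under past policies. The eluder dimension (Russo & Van Roy, 2013) carries this control to the next policy.

That step makes no use of how the policies are generated. It is natural to ask whether a gradually moving learner could keep all of its policies within a small multiple of one distribution. The evidence points against it. Even with a single state, $\sqrt K$-regret requires $\Omega(\sqrt K)$ switches of action (Altschuler & Talwar, 2018). We also show that an adversary can lead the algorithm of [OPO] through $\Omega(\sqrt{K/\log K})$ disjoint regions.

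In this paper, we prove that a logarithmic footprint is nevertheless attainable. We add a lag term to the update, so that the learner gains on every fixed policy whenever it is led through many regions. The gain pays for halving the stepsize, which can happen only $\log_2K$ times. We give two applications under adaptive adversarial rewards.

- With the confidence sets of [OPO], we obtain $\sqrt T$-regret on a class where the algorithm of [OPO] has regret $\Omega(T^{2/3})$ at every stepsize.
- With maximum likelihood and enough offline data covering the comparator, we obtain $\sqrt T$-regret for an arbitrary finite model class.

The footprint is a trajectory version of the coverability coefficient of Xie et al. (2023), whose potential argument we use. They assume that the MDP has small coverability, whereas we enforce it for the executed policies. Liu et al. (2023) use the slow movement of softmax policies to reuse data over short windows. Their guarantees for general classes, and those of Tan et al. (2025), depend on eluder-type parameters. In hybrid reinforcement learning with a fixed reward, Song et al. (2023) and Tan et al. (2025) need a structural parameter in addition to offline coverage, while Zhou et al. (2024) obtain an $\varepsilon^{-6}$ sample complexity. Liu et al. (2025) handle adversarial rewards through the decision-estimation coefficient, by solving saddle-point problems over distributions on models. Our applications concern what ordinary least squares and maximum likelihood can achieve, and we claim no new minimax rate for them.

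The lag is the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989). Paying for instability with negative regret appears in Agarwal et al. (2017), and financing a change of stepsize with earlier gains appears in Even-Dar et al. (2008). To our knowledge, the footprint bound is new even for a single state.

### 1.1 Notations

We write $\mathrm{TV}$ for total variation distance and $\mathrm{clamp}(x,a,b)=\min\{b,\max\{a,x\}\}$. For $f:\mathcal A\to\mathbb R$, $\mathrm{softmax}(f)$ is the distribution proportional to $e^f$.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Adversarial Rewards

The MDP has a measurable state space $\mathcal S$, a finite action space with $|\mathcal A|\ge2$, horizon $H$, initial state $s_1$, and unknown kernels $\{P_h\}_{h=1}^H$. The rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ are chosen before episode $k$, may depend on all earlier trajectories, and are revealed afterwards. Let $V_1^{\pi,k}$ be the value of $\pi$ under $r^k$. With $T=KH$, define

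$$\mathrm{Regret}(T,\pi)=\sum_{k=1}^K\big(V_1^{\pi,k}(s_1)-V_1^{\pi^k,k}(s_1)\big),\qquad \mathrm{Regret}(T)=\sup_\pi\mathrm{Regret}(T,\pi).$$

Let $\mathcal F_k$ be generated by any offline data, the first $k-1$ trajectories, and $r^1,\dots,r^k$. For a probability kernel $P$, put $z_P(s,a,V)=\int V(s')P(\mathrm ds'\mid s,a)$.

### 2.2 Footprint

Let $\mathbb P^\pi$ be the law of $(s_1,a_1,\dots,s_H,a_H)$ under $\pi$, and let $\nu_h^\pi$ be the law of $(s_h,a_h)$. The footprint of $\pi^1,\dots,\pi^K$ is

$$\mathsf C=\int\max_{k\le K}\mathrm d\mathbb P^{\pi^k}\in[1,K].$$

This is the mass of the smallest measure dominating every $\mathbb P^{\pi^k}$. Since $\max_kx_k\le x_1+\sum_k(x_{k+1}-x_k)_+$, we have

$$\mathsf C\le1+\sum_{k<K}\mathrm{TV}\big(\mathbb P^{\pi^k},\mathbb P^{\pi^{k+1}}\big).\tag{2.1}$$

## 3 Algorithm

**Framework:** Assume $K\ge2H^2\log|\mathcal A|$ and fix $p\in(0,1)$. Set

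$$\alpha_0=\sqrt{\frac{\log|\mathcal A|}{2HT}},\qquad\delta=\frac1{4H},\qquad\ell=\log\frac{2\log_2K}{p},\qquad M=48H^2\log|\mathcal A|+\ell.$$

Then $\alpha_0H^2\le1/2$. The episodes are divided into phases $i=0,1,\dots$, and phase $i$ uses the stepsize $\alpha_i=2^{-i}\alpha_0$.

**Policy Improvement:** We maintain a potential $E_h(s,a)$ and a lagging copy $F_h(s,a)$. Both are zero when a phase begins. Their values before episode $k$ define the executed policy and an auxiliary *anchor* policy,

$$\pi_h^k(\cdot\mid s)=\mathrm{softmax}\big(2E_h(s,\cdot)-F_h(s,\cdot)\big),\qquad\bar\pi_h^k(\cdot\mid s)=\mathrm{softmax}\big(F_h(s,\cdot)\big).\tag{3.1}$$

Fix $(k,h,s)$ and drop these indices. Given $Q:\mathcal A\to[0,H]$ and the current stepsize $\alpha$, the update is

$$E^+(a)=E(a)+\alpha\big(Q(a)-V\big),\qquad F^+(a)=\mathrm{clamp}\big(F(a),E^+(a)-\delta,E^+(a)+\delta\big),\tag{3.2}$$

where the scalar $V=V_h^k(s)$ solves

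$$\sum_{a}e^{E^+(a)}\cosh\big(E^+(a)-F^+(a)\big)=|\mathcal A|.\tag{3.3}$$

The movement of the anchor is $m_h^k(s)=\mathrm{TV}(\mathrm{softmax}(F),\mathrm{softmax}(F^+))$.

An action receives extra weight after its potential has risen and reduced weight after it has fallen. If the adversary draws the policy toward an action and then away, the learner therefore holds more of that action while it gains than while it loses.

**Policy Evaluation:** We put $V_{H+1}^k=0$ and

$$Q_h^k(s,a)=r_h^k(s,a)+\widehat z_h^k(s,a,V_{h+1}^k),\tag{3.4}$$

where $\widehat z_h^k$ is any $\mathcal F_k$-measurable rule with values in $[0,H-h]$. Its error is

$$b_h^k(s,a)=\widehat z_h^k(s,a,V_{h+1}^k)-z_{P_h}(s,a,V_{h+1}^k).$$

The functions $\pi^k,Q^k,V^k,m^k$ are all $\mathcal F_k$-measurable.

**Implementation:** Compared with exponential weights, each update at a state additionally solves the monotone scalar equation (3.3). The restart rule uses only the observed trajectory.

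> **Algorithm 1** Policy Optimization with a Lagging Anchor
>
> 1. Set $\alpha=\alpha_0$, $E=F=0$, and $c=0$.
> 2. For $k=1,\dots,K$:
>    - Execute $\pi^k$ from (3.1), and observe the trajectory and $r^k$.
>    - For $h=H,\dots,1$, form $Q_h^k$ by (3.4), obtain $V_h^k$ and $m_h^k$ from (3.2)–(3.3), and replace $(E_h,F_h)$ by $(E^+,F^+)$.
>    - Add $Y^k=\sum_hm_h^k(s_h^k)$ to $c$.
>    - If $c\ge M$, start a new phase: halve $\alpha$ and reset $E,F,c$ to zero.

## 4 Theory

Throughout, $\overline{\mathsf C}=30M\log_2K$. Sections 4.1 and 4.2 treat two evaluation rules. Section 4.3 contains the general result behind both, and Section 4.4 gives lower bounds.

**Theorem 4.1** (Informal Version of Theorems 4.7, 4.9, and 4.10)**.** Algorithm 1 attains the policy improvement bound of [OPO] within a factor of two, and its footprint is at most $\overline{\mathsf C}$ with high probability. Exponential weights with regret at most $R$ has worst-case footprint $\Omega(K/R)$. Every algorithm with $\sqrt K$-regret has worst-case footprint $\Omega(H\log|\mathcal A|+\min\{|\mathcal A|^H,\log K\})$.

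### 4.1 Optimistic Least Squares

Let $\mathcal P$ be a class of probability kernels containing every $P_h$. Suppose it has a subset of size $N$ that is a $1/T$-cover in the distance $\sup_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1$. Write $X_h^j=(s_h^j,a_h^j,V_{h+1}^j)$. We use the evaluation rule of [OPO]:

$$P_h^k\in\arg\min_{P\in\mathcal P}\sum_{j<k}\big(V_{h+1}^j(s_{h+1}^j)-z_P(X_h^j)\big)^2,$$

$$\mathcal P_h^k=\Big\{P\in\mathcal P:\sum_{j<k}\big(z_P(X_h^j)-z_{P_h^k}(X_h^j)\big)^2\le\beta\Big\},\qquad\widehat z_h^k=\sup_{P\in\mathcal P_h^k}z_P.\tag{4.1}$$

We assume that the minimizer exists and that $\mathcal P$ is separable, so the suprema can be taken over countable sets. The following notion is due to Foster et al. (2020), after Hanneke & Yang (2015).

**Definition 4.2** (Star Number)**.** Points $X_1,\dots,X_n$ of the form $(s,a,V)$, with $0\le V\le H$, form a star if there are $t\ge1/(2K^2)$ and $P^{(0)},\dots,P^{(n)}\in\mathcal P$ such that the functions $g_i=z_{P^{(i)}}-z_{P^{(0)}}$ satisfy

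$$|g_i(X_i)|>t,\qquad\sum_{j\ne i}g_i(X_j)^2\le t^2\qquad\text{for all }i\in[n].$$

Let $\mathfrak s\ge1$ bound the size of every star. Let $\mathfrak s_0\in[1,\mathfrak s]$ bound the size of every star whose points share one pair $(s,a)$.

**Theorem 4.3.** Use (4.1) with $\beta\ge2H^2\log(2HN/p)+6H$, and let $\iota=\log(2K^3H^2)$. With probability at least $1-2p$,

$$\mathrm{Regret}(T)\le\sqrt{8H^3T\log|\mathcal A|}+H+13\,\iota\sqrt{\mathfrak s_0\mathfrak s\,\overline{\mathsf C}\,\beta HT}.$$

*Proof.* The proof is in Section B. □

Every star is an eluder sequence, but the two parameters can be far apart. The class in Section 4.4 has $\mathfrak s\le2$ and eluder dimension at least $K$.

### 4.2 Maximum Likelihood

Let $\mathcal P$ be any finite class of probability kernels containing every $P_h$. For each $h$, we are given $N_0$ independent transitions of $P_h$ with $(s,a)\sim\nu_h^0$. Let $\widehat P_h^k$ maximize the likelihood of these transitions together with the step-$h$ transitions of the first $k-1$ episodes, and take $\widehat z_h^k=z_{\widehat P_h^k}$. Let $C_\pi$ be the least constant with $\nu_h^\pi\le C_\pi\nu_h^0$ for all $h$.

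**Theorem 4.4.** Let $B=1+2\log(H|\mathcal P|/p)$. With probability at least $1-2p$, every policy $\pi$ satisfies

$$\mathrm{Regret}(T,\pi)\le\sqrt{8H^3T\log|\mathcal A|}+\sqrt{2B\,\overline{\mathsf C}H^3T\log(1+K)}+HT\sqrt{BC_\pi/N_0}.$$

*Proof.* The proof is in Section C. □

For $N_0\ge K$ this is a $\sqrt T$-regret, although the offline data need not cover the executed policies. The class may consist of finite-precision neural transition models of any depth and width, with no linearization condition.

### 4.3 General Policy Evaluation

**Lemma 4.5** (Value Decomposition)**.** For every $k$ and every policy $\pi$,

$$V_1^{\pi,k}(s_1)-V_1^k(s_1)=\sum_{h=1}^H\mathbb E_\pi\big[Q_h^k(s_h,a_h)-V_h^k(s_h)-b_h^k(s_h,a_h)\big].$$

*Proof.* The $h$-th term equals $\mathbb E_\pi[r_h^k(s_h,a_h)+V_{h+1}^k(s_{h+1})-V_h^k(s_h)]$, and the sum telescopes. □

The next lemma shows that the executed policy exceeds the baseline $V$ by an amount proportional to the movement of the anchor, up to a second-order term.

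**Lemma 4.6** (Policy Improvement)**.** At every $(k,h,s)$, equation (3.3) has a unique solution, and $\min_aQ(a)\le V\le\max_aQ(a)$. Moreover,

$$E^+\le\log|\mathcal A|,\qquad e^{-1/H}\le\pi/\bar\pi\le e^{1/H},\qquad m\le\alpha H,\tag{4.2}$$

$$\langle Q,\pi\rangle-V\ \ge\ \frac{m}{12\alpha H}-2\alpha H^2.\tag{4.3}$$

*Proof.* The proof is in Section A.1. □

**Theorem 4.7.** For every MDP, adversary, and evaluation rule, the following holds with probability at least $1-p$. The footprint of Algorithm 1 satisfies

$$\mathsf C\le\overline{\mathsf C}=30\big(48H^2\log|\mathcal A|+\ell\big)\log_2K,$$

and every policy $\pi$ satisfies

$$\mathrm{Regret}(T,\pi)\le\sqrt{8H^3T\log|\mathcal A|}+\sum_{k=1}^K\sum_{h=1}^H\big(\mathbb E_{\pi^k}[b_h^k]-\mathbb E_\pi[b_h^k]\big).\tag{4.4}$$

*Proof.* The proof is in Section A.2. □

With known transitions, one can take $b=0$. Otherwise the footprint controls the on-policy errors through the following version of the potential argument of Xie et al. (2023).

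**Lemma 4.8** (Extrapolation)**.** Fix $h$. If $e_1,\dots,e_K$ are nonnegative functions of $(s_h,a_h)$ with $\sum_{j\le k}\mathbb E_{\pi^j}[e_k^2]\le B$ for every $k$, then

$$\sum_k\mathbb E_{\pi^k}[e_k]\le\sqrt{2B\,\mathsf CK\log(1+K)}.$$

*Proof.* The proof is in Section A.3. □

A small footprint does not remove the need to explore, because the dominating measure need not cover the comparator. The term $\mathbb E_\pi[b_h^k]$ is handled by optimism in Section 4.1 and by offline data in Section 4.2.

Theorem 4.7 also has a consequence for prediction with expert advice, that is, for $H=1$ with oblivious rewards. Here the sequence $\pi^k$ is deterministic, so the theorem with $p=1/2$ holds surely. Draw independent standard exponentials $Z_a$ once, and play $\arg\min_aZ_a/\pi^k(a)$, which has law $\pi^k$. The minimum is a standard exponential, so it exceeds $\log K$ in one episode in expectation. In every other episode, the chosen action has $Z_a\le\log K\cdot\max_j\pi^j(a)$. Thus the optimal expected regret $O(\sqrt{K\log|\mathcal A|})$ is attained while playing at most $1+\overline{\mathsf C}\log K$ distinct experts in expectation.

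### 4.4 Lower Bounds

The *threshold class* has $H=2$, states $\{s_1,+,-\}$, actions $\{0,\dots,K\}$, and models $P^\theta$ for $\theta\in[K+1]$. Under $P^\theta$, action $a$ leads from $s_1$ to $+$ if $a\ge\theta$, and to $-$ otherwise. The states $\pm$ are absorbing.

**Theorem 4.9.** For $K\ge2$, the threshold class has stars of size at most two and eluder dimension at least $K$ at scale $1/K$. Run the algorithm of [OPO] on it with any $\alpha>0$ and $\beta\ge1$, and with true model $P^{K+1}$.

(i) For some oblivious reward sequence, policy evaluation is exact and $\mathrm{Regret}(T)\cdot\mathsf C\ge K/576$.

(ii) For some oblivious reward sequence, $\mathrm{Regret}(T)\ge K^{2/3}/256$ with probability at least $1-K^{-2}$.

*Proof.* The proof is in Section D.1. □

On the same class and with the same evaluation rule, Theorem 4.3 gives regret $\widetilde O(\sqrt K)$.

**Theorem 4.10.** Consider the known MDP whose state is the sequence of past actions. Let $K\ge H\log_2|\mathcal A|$, and let $R\le K/4$ be a positive integer. If an algorithm has expected regret at most $R$ on every oblivious reward sequence, then on some such sequence

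$$\mathbb E[\mathsf C]\ge\max\Big\{\frac{H\lfloor\log_2|\mathcal A|\rfloor}4,\ \frac23\min\Big(|\mathcal A|^H,\Big\lfloor\log_4\frac K{2R}\Big\rfloor\Big)\Big\}.$$

*Proof.* The proof is in Section D.2. □

We do not determine the exact order of the optimal footprint between Theorems 4.7 and 4.10.

## A Proofs for Section 4.3

### A.1 Proof of Lemma 4.6

Before each update we have $|E-F|\le\delta$ and $\sum_ae^{E(a)}\cosh(E(a)-F(a))=|\mathcal A|$. Both properties hold at the start of a phase and are preserved by (3.2)–(3.3).

Fix an action, drop it from the notation, and define

$$f(t)=\mathrm{clamp}(F,t-\delta,t+\delta),\qquad q(t)=e^{f(t)},\qquad w(t)=e^{2t-f(t)},$$

$$\phi(t)=\tfrac12\big(w(t)+q(t)\big)=e^t\cosh\big(t-f(t)\big).$$

Then $f(E)=F$ and $f(E^+)=F^+$. The function $\phi$ is continuous and strictly increasing, and differentiation gives

$$w(t)-\phi'(t)=\begin{cases}0,&|t-F|<\delta,\\ e^{\delta}\sinh\delta\cdot q'(t),&t>F+\delta,\\ -e^{-\delta}\sinh\delta\cdot q'(t),&t<F-\delta.\end{cases}\tag{A.1}$$

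**Existence:** The left side of (3.3) is continuous and strictly decreasing in $V$. It is at least $|\mathcal A|$ at $V=\min Q$ and at most $|\mathcal A|$ at $V=\max Q$. This proves the first claim.

**Proof of (4.2):** Since $\cosh\ge1$, (3.3) gives $E^+\le\log|\mathcal A|$. The logits of $\pi$ and $\bar\pi$ differ by at most $2\delta$, so their ratio lies in $[e^{-4\delta},e^{4\delta}]$. Finally, $F^+(a)-F(a)$ lies between $0$ and $\alpha(Q(a)-V)$. These numbers all belong to an interval of length $\alpha H$. Hence $\mathrm{softmax}(F^+)\ge e^{-\alpha H}\mathrm{softmax}(F)$, and $m\le\alpha H$.

**Proof of (4.3):** Integrate (A.1) from $E$ to $E^+$. Since $|E-F|\le\delta$, the second region can only be traversed upward and the third only downward. Therefore

$$\int_E^{E^+}w(t)\,\mathrm dt\ge\phi(E^+)-\phi(E)+\delta e^{-\delta}\big|e^{F^+}-e^F\big|.$$

Let $x=E^+-E$, so $|x|\le\alpha H\le1/2$. The function $\log w$ is $2$-Lipschitz. For either sign of $x$, this gives

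$$\int_E^{E^+}w(t)\,\mathrm dt\le w(E)\,\frac{e^{2x}-1}2\le e^{2E-F}(x+2x^2).$$

Sum the two inequalities over actions. The terms in $\phi$ cancel by (3.3). Dividing by $\|e^{2E-F}\|_1\le e^{2\delta}\|e^F\|_1$, we obtain

$$\alpha\big(\langle Q,\pi\rangle-V\big)+2\alpha^2H^2\ge\delta e^{-3\delta}\,\frac{\|e^{F^+}-e^F\|_1}{\|e^F\|_1}\ge\frac{\delta m}3.$$

The last step uses $\delta\le1/4$ and the inequality $\mathrm{TV}(u/\|u\|_1,v/\|v\|_1)\le\|u-v\|_1/\|u\|_1$ for positive vectors. Substituting $\delta=1/(4H)$ proves (4.3). □

### A.2 Proof of Theorem 4.7

Let $I$ be the phase containing episode $K$. By (4.2), $Y^k\le\alpha_iH^2\le2^{-i-1}$ in phase $i$. If $I\ge1$, phase $I-1$ was completed, so $M\le2^{-I}K$. In all cases $I+1\le\log_2K$.

Define

$$L_i=\sum_{k\in\text{phase }i}\ \sum_h\mathbb E_{\pi^k}[m_h^k(s_h)]=\sum_{k\in\text{phase }i}\mathbb E[Y^k\mid\mathcal F_k].$$

Whether $k$ belongs to phase $i$ is $\mathcal F_k$-measurable. Apply Lemma E.1 to $Y^k\mathbf 1\{k\in\text{phase }i\}$, and take a union bound over the at most $\log_2K$ possible values of $i$. The counter never exceeds $M+1$ and reaches $M$ in each completed phase. So with probability at least $1-p$,

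$$L_i\le2(M+1)+2\ell\le4M\quad(i\le I),\qquad L_i\ge\frac{M-\ell}2=24H^2\log|\mathcal A|\quad(i<I).\tag{A.2}$$

**Footprint:** By (4.2), $e^{-1}\mathbb P^{\bar\pi^k}\le\mathbb P^{\pi^k}\le e\,\mathbb P^{\bar\pi^k}$. If $k$ and $k+1$ are in the same phase, coupling the two anchors until their first disagreement gives

$$\mathrm{TV}\big(\mathbb P^{\bar\pi^k},\mathbb P^{\bar\pi^{k+1}}\big)\le\sum_h\mathbb E_{\bar\pi^k}[m_h^k]\le e\sum_h\mathbb E_{\pi^k}[m_h^k].$$

By (2.1), the anchors of phase $i$ have footprint at most $1+eL_i$. The executed policies of that phase thus have footprint at most $e(1+4eM)\le30M$. Summing over phases gives $\mathsf C\le\overline{\mathsf C}$.

**Regret:** For every $(h,s,a)$, the sum of $Q_h^k(s,a)-V_h^k(s)$ over phase $i$ equals the last value of $E_h^+(s,a)$ in that phase divided by $\alpha_i$. It is therefore at most $\log|\mathcal A|/\alpha_i$.

Apply Lemma 4.5 to $\pi$ and to $\pi^k$, and use (4.3) for the latter. The regret minus the double sum in (4.4) is at most

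$$\sum_{i=0}^I\frac1{\alpha_i}\Big(H\log|\mathcal A|-\frac{L_i}{12H}\Big)+2\alpha_0H^3K.$$

By (A.2), the bracket is at most $-H\log|\mathcal A|$ for $i<I$. The expression is thus at most

$$\frac{H\log|\mathcal A|}{\alpha_0}\Big(2^I-\sum_{i<I}2^i\Big)+2\alpha_0H^3K=\frac{H\log|\mathcal A|}{\alpha_0}+2\alpha_0H^3K=\sqrt{8H^3T\log|\mathcal A|}.\qquad\square$$

### A.3 Proof of Lemma 4.8

Let $\mu$ be the step-$h$ marginal of the dominating measure. It has mass $\mathsf C$, and $\rho_k=\mathrm d\nu_h^{\pi^k}/\mathrm d\mu\in[0,1]$. Put $S_k=\sum_{j\le k}\rho_j$. With the convention $0/0=0$,

$$\frac{\rho_k^2}{S_k}\le\frac{2\rho_k}{1+S_k}\le2\log\frac{1+S_k}{1+S_{k-1}}.$$

The Cauchy–Schwarz inequality now gives

$$\sum_k\int\rho_ke_k\,\mathrm d\mu\le\Big(\int\sum_k\frac{\rho_k^2}{S_k}\,\mathrm d\mu\Big)^{1/2}\Big(\sum_k\int S_ke_k^2\,\mathrm d\mu\Big)^{1/2}\le\sqrt{2\mathsf C\log(1+K)\cdot KB}.\qquad\square$$

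## B Proof of Theorem 4.3

Fix $h$, and write $V^j=V_{h+1}^j$, $\nu^j=\nu_h^{\pi^j}$, and $g_P=z_P-z_{P_h}$. For $x=(s,a)$, define

$$w_k(x,V)=\sup_{P\in\mathcal P_h^k}|g_P(x,V)|.$$

The footprint controls the distributions $\nu^j$, but adversarial rewards can change the targets $V^j$ abruptly. The third step below handles this through the linearity of $g_P$ in $V$.

**Confidence sets:** This step follows Russo & Van Roy (2013). Let $\eta_j=V^j(s_{h+1}^j)-z_{P_h}(X_h^j)$. For fixed $P$, Hoeffding's lemma shows that

$$\exp\Big(\frac1{2H^2}\sum_{j<k}\big(4\eta_jg_P(X_h^j)-g_P(X_h^j)^2\big)\Big)$$

is a supermartingale in $k$. Apply Ville's inequality to it, and apply the second bound of Lemma E.1 to $g_P(X_h^j)^2/H^2$. Take a union bound over $h$ and the cover. Replacing $P$ by its nearest cover element changes $g_P$ by at most $1/K$, which costs at most $6H$ in each inequality. So with probability at least $1-p$, for all $h,k,P$,

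$$\sum_{j<k}\big(4\eta_jg_P(X_h^j)-g_P(X_h^j)^2\big)\le\beta,\qquad\sum_{j<k}\mathbb E_{\nu^j}[g_P(x,V^j)^2]\le2\sum_{j<k}g_P(X_h^j)^2+\beta.$$

The least-squares solution satisfies $\sum_jg^2\le2\sum_j\eta_jg$. The first inequality then gives $\sum_jg^2\le\beta$. Thus $P_h\in\mathcal P_h^k$, and

$$0\le b_h^k(x)\le w_k(x,V^k).\tag{B.1}$$

By the triangle inequality, each $P\in\mathcal P_h^k$ has $\sum_{j<k}g_P(X_h^j)^2\le4\beta$. The second inequality, with $H^2\le\beta$ for the term $j=k$, yields

$$\sum_{j\le k}\mathbb E_{\nu^j}[g_P(x,V^j)^2]\le10\beta\qquad\text{for all }P\in\mathcal P_h^k.\tag{B.2}$$

**Width on past episodes:** Foster et al. (2020) bound the disagreement coefficient by the star number. We prove the form that we need. Let $\lambda$ be the sum over $j\le k$ of the laws of $(x,V^j)$ with $x\sim\nu^j$. Fix $t\ge1/(2K^2)$, and suppose $u=\lambda(w_k>t)>0$.

Draw $n=\lfloor ut^2/(20\beta)\rfloor+1$ independent points $X_i$ from the normalized restriction of $\lambda$ to $\{w_k>t\}$. For each $X_i$, choose $P^{(i)}\in\mathcal P_h^k$, as a function of $X_i$ alone, with $|g_{P^{(i)}}(X_i)|>t$. By (B.2),

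$$\mathbb E\sum_{j\ne i}g_{P^{(i)}}(X_j)^2\le(n-1)\frac{10\beta}u\le\frac{t^2}2.$$

By Markov's inequality, some outcome has at least $n/2$ indices for which this sum is at most $t^2$. The corresponding points form a star, so $u\le40\mathfrak s\beta/t^2$. Integrating over $t\le H$ gives

$$\sum_{j\le k}\mathbb E_{\nu^j}[w_k(x,V^j)^2]\le1+80\,\mathfrak s\beta\iota.\tag{B.3}$$

**Changing targets:** We use a maximal-volume argument (Goreinov & Tyrtyshnikov, 2001). Fix $x$, and let $\mathcal U\subset[-H,H]^K$ be the closure of $\{(g_P(x,V^k))_{k\le K}:P\in\mathcal P\}$.

Choose $d\le K$, vectors $u_1,\dots,u_d\in\mathcal U$, and indices $j_1,\dots,j_d$ to maximize $K^d|\det G|$, where $G_{il}=u_i(j_l)$. The empty determinant is one, so $G$ is invertible. Put $c_k=G^{-1}(u_i(k))_{i\le d}$, and write $\tilde u=(u(j_l))_{l\le d}$ for $u\in\mathcal U$.

Compare $G$ with the matrices obtained by replacing a column, by adding a row and a column, and by deleting a row and a column. Maximality gives, respectively,

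$$\|c_k\|_\infty\le1,\qquad|u(k)-\tilde u^\top c_k|\le1/K,\qquad|(G^{-1})_{li}|\le K.\tag{B.4}$$

The functions

$$W_i=H/2+K^{-2}\sum_l(G^{-1})_{li}\,(V^{j_l}-H/2)$$

take values in $[0,H]$. The map $g_P(x,\cdot)$ is linear and vanishes on constants. Hence $g_P(x,W_i)$ tends to $K^{-2}\mathbf 1\{i=i'\}$ as the vector of $P$ tends to $u_{i'}$. The points $(x,W_i)$ therefore form a star with $t=1/(2K^2)$, so $d\le\mathfrak s_0$.

Take $\mu$ and $\rho_k=\rho_k(x)$ from Section A.3, and let $\Lambda_k=T^{-2}I+\sum_{j\le k}\rho_jc_jc_j^\top$. As in the elliptical potential lemma (Abbasi-Yadkori et al., 2011),

$$\sum_k\rho_kc_k^\top\Lambda_k^{-1}c_k=\sum_k\Big(1-\frac{\det\Lambda_{k-1}}{\det\Lambda_k}\Big)\le d\log(1+KT^2)\le\mathfrak s_0\iota.$$

By (B.4), every $u\in\mathcal U$ satisfies $\tilde u^\top\Lambda_k\tilde u\le3/K+2\sum_{j\le k}\rho_ju(j)^2$. Therefore

$$w_k(x,V^k)\le\frac1K+\big(c_k^\top\Lambda_k^{-1}c_k\big)^{1/2}\Big(\frac3K+2\sum_{j\le k}\rho_jw_k(x,V^j)^2\Big)^{1/2}.$$

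Multiply by $\rho_k\le1$, sum over $k$, and apply the Cauchy–Schwarz inequality:

$$\sum_k\rho_k\Big(w_k(x,V^k)-\frac1K\Big)\le\sqrt{\mathfrak s_0\iota}\,\Big(3+2\sum_k\sum_{j\le k}\rho_jw_k(x,V^j)^2\Big)^{1/2}.$$

Integrate against $\mu$, whose mass is $\mathsf C\le K$. The Cauchy–Schwarz inequality and (B.3) give

$$\sum_k\mathbb E_{\nu^k}[w_k(x,V^k)]\le1+\sqrt{\mathfrak s_0\iota\,\mathsf CK(5+160\,\mathfrak s\beta\iota)}\le1+13\,\iota\sqrt{\mathfrak s_0\mathfrak s\,\mathsf C\beta K}.$$

Summing over $h$ and applying (B.1) and Theorem 4.7 completes the proof. □

## C Proof of Theorem 4.4

We use the standard likelihood-ratio argument. For distributions $P$ and $P'$, we have $\int\sqrt{\mathrm dP\,\mathrm dP'}\le1-\mathrm{TV}(P,P')^2/2$.

Fix $h$ and $P$. Let $e_P(x)=\mathrm{TV}(P(\cdot\mid x),P_h(\cdot\mid x))$, and let $\mathcal L_k$ be the likelihood ratio of $P$ to $P_h$ on the data available before episode $k$. Then

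$$\sqrt{\mathcal L_k}\,\exp\Big(\frac{N_0}2\mathbb E_{\nu_h^0}[e_P^2]+\frac12\sum_{j<k}\mathbb E_{\pi^j}[e_P^2]\Big)$$

is a nonnegative supermartingale with mean at most one. Apply Ville's inequality and a union bound over $(h,P)$. The maximum likelihood estimator has $\mathcal L_k\ge1$. So with probability at least $1-p$, its error $e_k=e_{\widehat P_h^k}$ satisfies

$$N_0\,\mathbb E_{\nu_h^0}[e_k^2]+\sum_{j\le k}\mathbb E_{\pi^j}[e_k^2]\le B\qquad\text{for all }h,k,$$

where the term $j=k$ is bounded by one.

We have $|b_h^k|\le He_k$. Lemma 4.8 bounds the on-policy terms of (4.4), and $\mathbb E_\pi[e_k]\le\sqrt{BC_\pi/N_0}$ bounds the comparator terms. □

## D Proofs for Section 4.4

### D.1 Proof of Theorem 4.9

**Capacity:** At $(s_1,a,V)$, the predictions of $P^\theta$ and $P^{\theta_0}$ differ by $|V(+)-V(-)|$ if $\min(\theta,\theta_0)\le a<\max(\theta,\theta_0)$. They agree everywhere else.

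Suppose two points of a star centered at $P^{\theta_0}$ have actions that are both at least $\theta_0$, or both below it. The model attached to the farther point then also differs by more than $t$ at the nearer one, which is impossible. Hence stars have size at most two.

The points $(s_1,a,\mathbf 1_+)$ for $a=1,\dots,K$ form an eluder sequence. Indeed, $P^a$ and $P^{K+1}$ agree at all earlier points and differ by one at the $a$-th.

**Rewards:** Let $W=\lceil16\log K/\alpha\rceil$. Take $\Delta=0$ for (i) and $\Delta=1/(4\sqrt W)$ for (ii). Set

$$r_2^k=\Delta\mathbf 1_+,\qquad r_1^k(s_1,0)=\tfrac12,\qquad r_1^k(s_1,a)=\tfrac12-\Delta+u^k(a)\quad(a\ge1).$$

In the opening $\min(W,K)$ episodes, $u^k(a)=-1/4$ for all $a\ge1$. If $W\le K/8$, the opening is followed by $n=\lfloor(K-W)/(3W)\rfloor\ge K/(6W)$ cycles. In cycle $i$, $u^k(i)$ equals $1/4$, then $0$, then $-1/4$, for $W$ episodes each. All other values of $u$ are zero.

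Write $\pi^k$ for the policy at $s_1$. The regret against action $0$ is

$$\sum_k\sum_{a\ge1}\pi^k(a)\big(\Delta-u^k(a)\big).\tag{D.1}$$

**Dynamics:** The algorithm of [OPO] uses (4.1) with $\pi^k=\mathrm{softmax}(\alpha\sum_{j<k}Q_1^j(s_1,\cdot))$ and $V_2^k=\Delta\mathbf 1_+$. Every observed target is zero, so the least-squares fit is zero on the data. Thus $P^\theta$ lies in the confidence set exactly when $\Delta^2\#\{j<k:a_1^j\ge\theta\}\le\beta$.

With $G^k(a)=\sum_{j<k}u^j(a)$, it follows that

$$\pi^k(a)/\pi^k(0)\le e^{\alpha G^k(a)}.\tag{D.2}$$

Equality holds if $\Delta=0$, or if actions at least $a$ have been played at most $4W$ times in total.

**Opening:** If $k-1\le4\log K/\alpha$, equality in (D.2) gives $\pi^k(0)\le1/2$. The opening thus contributes at least $\min(K,W/4)/8$ to (D.1). If $W>K/8$, all other terms are nonnegative, so the regret is at least $K/256$ and both claims follow.

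**Cycles:** Suppose $W\le K/8$. After the opening, an action $a\ge1$ outside its own cycle has probability at most $e^{-\alpha W/4}\le K^{-4}$. With probability at least $1-K^{-2}$, no such action is ever played. On this event, and always when $\Delta=0$, equality holds in (D.2) for action $i$ throughout cycle $i$. With $\sigma(x)=1/(1+e^{-x})$, we get

$$\sigma\big(\alpha G^k(i)\big)-K^{-3}\le\pi^k(i)\le\sigma\big(\alpha G^k(i)\big).$$

The rising part visits $G=-j/4$ for $j=1,\dots,W$, and the falling part does so for $j=0,\dots,W-1$. Hence, over the cycle,

$$-\sum_k\pi^k(i)u^k(i)\ge\tfrac14\big(\tfrac12-K^{-4}-WK^{-3}\big)\ge0.$$

In the middle part, $\pi^k(i)\ge1/3$. Each cycle therefore adds at least $W\Delta/3$ to (D.1) and at least $1/3$ to the footprint. We conclude that

$$\mathrm{Regret}(T)\ge\frac W{32}+\frac{K\Delta}{18},\qquad\mathsf C\ge\frac K{18W}.$$

Multiplying the two bounds proves (i). For (ii), we have $W/32+K/(72\sqrt W)\ge K^{2/3}/72$. At the stepsize prescribed in [OPO], the second bound reads $\mathsf C=\Omega(\sqrt{K/\log K})$. □

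### D.2 Proof of Theorem 4.10

Identify trajectories with leaves in $\mathcal A^H$, and place rewards only at the last step. We use the fact that $\mathsf C\ge\sum_i\nu_i(D_i)$ whenever the sets $D_i$ are disjoint and each $\nu_i$ is an average of executed leaf distributions.

**First bound:** Let $d=H\lfloor\log_2|\mathcal A|\rfloor$. Label $2^d$ leaves by $\{0,1\}^d$, and draw a label $\xi$ uniformly. Let $U_i$ be the set of labeled leaves that agree with $\xi$ in the first $i-1$ bits.

Use $d$ blocks of length $L=\lfloor K/d\rfloor$, with reward $\mathbf 1_{U_i}$ in block $i$ and zero reward afterwards. Let $\nu_i$ be the average leaf distribution in block $i$. The leaf $\xi$ earns $dL\ge K/2$, so

$$\sum_i\mathbb E[\nu_i(U_i)]\ge d-R/L\ge d/2.$$

The $i$-th bit of $\xi$ is independent of $(U_i,\nu_i)$, so $\mathbb E[\nu_i(U_i\setminus U_{i+1})]=\mathbb E[\nu_i(U_i)]/2$. These sets are disjoint, and thus $\mathbb E[\mathsf C]\ge d/4$ for some $\xi$.

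**Second bound:** Let $n=\min(|\mathcal A|^H,\lfloor\log_4(K/(2R))\rfloor)$. For $i\le n$, block $i$ has length $L_i=4^iR$ and gives reward one only to leaf $i$. The blocks fit within $K$ episodes.

The regret guarantee also applies when all rewards after block $i$ are set to zero, and this change does not affect the first $i$ blocks. Hence the expected reward in block $i$ is at least $L_i-R-\sum_{j<i}L_j\ge2L_i/3$. Thus $\mathbb E[\nu_i(\{i\})]\ge2/3$, and $\mathbb E[\mathsf C]\ge2n/3$. □

## E Supporting Lemma

Ville's inequality states that a nonnegative supermartingale with initial mean at most one ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Lemma E.1.** Let $Y_j\in[0,1]$ be $\mathcal F_{j+1}$-measurable, let $y_j=\mathbb E[Y_j\mid\mathcal F_j]$, and let $\ell>0$. Each of the following holds simultaneously for all $k$ with probability at least $1-e^{-\ell}$:

$$\sum_{j\le k}Y_j\le2\sum_{j\le k}y_j+\ell,\qquad\sum_{j\le k}y_j\le2\sum_{j\le k}Y_j+2\ell.$$

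*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{j\le k}(Y_j-2y_j)$ and $\exp\sum_{j\le k}(y_j/2-Y_j)$ are supermartingales, and Ville's inequality applies. □
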